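# Eavesdropping Is Almost Always Enough: Confidentiality of Stable Linear Control Systems with One Quadratic Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an adversary needs write access to a sensor in order to learn the state of a linear control system with quadratic output. The model is known and the measurements are noise-free. For every locally exponentially stable loop with one scalar quadratic sensor, and for almost every initial state, we prove that the attack-free output rules out every other state that some sensor attack could rule out. If the loop is minimal and has order $n$, its state is a rational function of the output and its first $n$ derivatives. We also give an explicit sufficient condition under which all states are distinguishable without an attack. Examples show that exceptional states can exist and that the main result fails with two sensors.

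## 1. Introduction

The confidentiality of a control system depends on what an adversary can infer from its sensor channel. Umsonst and Sandberg (2021) studied this problem for linear systems, and Chong (2022) used probing attacks for nonlinear systems. Manaa, van de Wouw and Chong (2026) considered a linear plant with a quadratic sensor and a linear controller. The linearization of this loop is unobservable, so they inject a signal that makes it observable.

In this paper, we ask whether the injection is needed. The controller itself feeds a quadratic signal into the plant, and this signal may break the symmetries that hide the state. Can a defender choose the controller so that the state remains hidden from an eavesdropper, although an attack would expose it? The answer determines whether preventing write access protects the state.

Earlier results rely on freedom that an eavesdropper does not have. Sussmann (1979) showed that a generic input to an analytic system separates all states that can be separated. Berkane et al. (2023) constructed observers for linear systems with quadratic outputs under sufficiently exciting inputs. Brivadis et al. (2021a,b) perturbed the feedback law to gain observability. In our setting, the input is dictated by the unknown state and the feedback is fixed.

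Generic observability theorems such as that of Aeyels (1981) perturb within a function space and do not cover a prescribed quadratic loop. Symbolic methods (Demin et al., 2026) treat one model at a time. Dynamical phase retrieval (Beinert and Hasannasab, 2021) concerns free evolution, in which the sign or phase is always lost. To our knowledge, no earlier result compares passive and active observability for all loops of the present class.

Our contributions are the following.

- For **every** locally exponentially stable loop with one quadratic sensor, eavesdropping is as informative as attacking outside a proper algebraic set of initial states. No genericity, controllability or observability is assumed. For a semidefinite sensor, this remains true for each fixed initial controller state (Theorem 7).
- For minimal loops, we obtain rational reconstruction of the state and a Lipschitz error bound at almost every state (Corollary 8).
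- We give a test that guarantees distinguishability of all states (Theorem 9). Generic single-input loops pass it, and so does the example of Manaa et al. (2026).
- We construct a stable loop with two quadratic sensors in which eavesdropping determines no state, although attacks separate any two states (Section 5.3).

Section 2 states the problem. Section 3 derives the constraints on a hidden state, and Section 4 shows that they are rarely met. Section 5 contains examples and Section 6 concludes. Longer proofs are in the Appendix.

We write $\partial=d/dt$. The transpose $^\top$ involves no conjugation. For a polynomial $q(s,s')=\sum q_{ij}s^is'^j$, we set $q[\phi,\psi]=\sum q_{ij}\phi^{(i)}\psi^{(j)}$, following Willems and Trentelman (1998). Limits of power series are coefficientwise. An exponential polynomial is a finite sum of terms $p(t)e^{\mu t}$ with $p$ a polynomial.

## 2. Problem Formulation

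### 2.1 Problem setup and challenges

Consider the plant and controller

$$
\begin{aligned}
\dot x_p&=A_px_p+B_pu, & y&=x_p^\top Q_px_p,\\
\dot x_c&=A_cx_c+B_c\tilde y, & u&=C_cx_c+D_c\tilde y,
\end{aligned}
$$

where $Q_p=Q_p^\top$, $\tilde y=y+a$, and $a$ is the attack signal. With $z=(x_p,x_c)\in\mathbb R^n$ and $n=n_p+n_c$, the loop is

$$
\dot z=Az+B(y+a),\qquad y=h(z):=z^\top Qz, \tag{1}
$$

where

$$
A=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\quad
B=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\quad
Q=\begin{bmatrix}Q_p&0\\0&0\end{bmatrix}.
$$

**Assumption 1 (Stability).** The matrix $A$ is Hurwitz. Equivalently, the attack-free loop is locally exponentially stable at the origin.

We call the loop *minimal* if $(A,B)$ is controllable and $(A,Q)$ is observable. Even then, the linearized output at the origin is zero, so linearization there gives no information.

### 2.2 Adversary capabilities and objectives

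Both of our adversaries know $(A,B,Q)$ and read $y$. The *eavesdropper* must take $a=0$, while the *attacker* may choose any continuous $a$.

Two initial states are **twins** if their attack-free outputs agree near $t=0$. By analyticity, the outputs then agree as long as the solutions exist. Two real states are **attack-equivalent** if their outputs agree under every attack. An attacker who chooses $a$ causally from past outputs cannot separate such states either, since he sees the same data in both cases.

**Objective 1.** Determine whether the twins of a typical state are all attack-equivalent to it.

**Objective 2.** Find a checkable condition under which no two distinct states are twins.

### 2.3 The proposed approach

A twin that an attack could expose forces the trajectory to satisfy a *linear* differential equation. This property is algebraic in the initial state. If it held on a set of positive measure, it would therefore hold for all complex initial states, including very large ones. We refute it there, mainly by a rescaling in the spirit of Painlevé's $\alpha$-method (Ince, 1926, Ch. XIV).

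## 3. Twins and Linear Equations

From now on we allow complex initial states, whose outputs are power series at $t=0$. Define

$$
\mathcal R=\operatorname{span}_{\mathbb C}\{A^jB:j\ge0\},\qquad
\mathcal N=\{d\in\mathbb C^n:(e^{At}d)^\top Q\mathcal R=0\ \text{for all }t\}.
$$

Both subspaces are $A$-invariant, and $\mathcal N=\{0\}$ for a minimal loop.

**Lemma 1.** *Real twins $z_0$ and $z_0+d$ are attack-equivalent if and only if $d\in\mathcal N$.*

*Proof.* Let $z$ start at $z_0$ under a given attack. While the two outputs agree, the states differ by $e^{At}d$, and hence

$$
2(e^{At}d)^\top Qz(t)+h(e^{At}d)=0. \tag{2}
$$

Conversely, (2) implies that $z+e^{At}d$ is the solution from $z_0+d$ and has the same output as $z$.

We always have $z(t)\in e^{At}z_0+\mathcal R$. If $d\in\mathcal N$, the left side of (2) is therefore an entire function that does not depend on the attack. It vanishes because the states are twins.

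If $d\notin\mathcal N$, choose $t>0$ with $(e^{At}d)^\top Q\mathcal R\ne0$. Since $y+a$ can be any continuous function, $z(t)$ can be any real point of $e^{At}z_0+\mathcal R$. Some such point violates (2). ∎

Call $z_0\in\mathbb C^n$ **exceptional** if it has a twin $z_0+d$ with $d\notin\mathcal N$. Let $\mathcal Z$ be the Zariski closure of the set of exceptional states. If $Q\mathcal R=0$, then $\mathcal Z$ is empty. We assume in the rest of this section that $Q\mathcal R\ne0$.

Let $k=\dim\mathcal R$, and let $P(s)=\sum_{j\le k}P_js^j$ be the monic characteristic polynomial of $A|_{\mathcal R}$. The controllable canonical form provides a basis $b_0,\dots,b_{k-1}$ of $\mathcal R$, with $b_{k-1}=B$, such that $b(s)=\sum b_js^j$ satisfies

$$
(sI-A)b(s)=BP(s).
$$

Thus every attack-free trajectory has the form

$$
z=e^{At}z_0+b(\partial)\xi,\qquad P(\partial)\xi=y,\qquad \xi^{(j)}(0)=0\quad(j<k). \tag{3}
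$$

Let $\mathcal E$ be the finite-dimensional space spanned by the entries of $e^{At}$ and their pairwise products. Define

$$
L_d=2\sum_{j<k}(e^{At}d)^\top Qb_j\,\partial^j .
$$

The map $d\mapsto L_d$ is linear and has kernel $\mathcal N$.

Finitely many power series are linearly dependent exactly when all maximal minors of their coefficient matrix vanish. In particular, **linear dependence is preserved under limits**.

**Lemma 2.** *If $z_0\in\mathcal Z$, then $L_d\xi\in\mathcal E$ for some $d\notin\mathcal N$. If also $\operatorname{rank}Q=1$, then $y\in\mathcal E$.*

*Proof.* Suppose first that $z_0$ is exceptional. Substituting (3) into (2) gives the first claim. If $h(z)=(cz)^2$ for a complex row $c$, then (2) reads

$$
(ce^{At}d)(2cz+ce^{At}d)=0.
$$

The first factor is not identically zero, so $y=(ce^{At}d)^2/4\in\mathcal E$.

Now take a basis $(d_i)$ of a complement of $\mathcal N$ and a basis $(e_j)$ of $\mathcal E$. The two claims say that the families $(L_{d_i}\xi,e_j)$ and $(y,e_j)$ are linearly dependent. Their Taylor coefficients are polynomials in $z_0$, so both claims extend to $\mathcal Z$. ∎

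Let $\mathcal H_K$ be the set of power series $\eta$ for which $(t^i\eta^{(j)})_{0\le i,j\le K}$ is linearly dependent. This set is closed under limits and scalar multiplication. A series is *holonomic* if it lies in some $\mathcal H_K$, that is, if it solves a nontrivial linear differential equation with polynomial coefficients. Derivatives of holonomic series are holonomic (Stanley, 1980).

**Lemma 3 (Scaling limits).** *There is a constant $K$, depending only on the loop, with the following property. Let $z_\varepsilon\in\mathcal Z$ have outputs $y_\varepsilon$, and suppose that*

$$
c_\varepsilon y_\varepsilon(\varepsilon t)\to Y(t)\quad\text{as }\varepsilon\to0
$$

*for some nonzero constants $c_\varepsilon$. Then every power series $\eta$ with $\eta^{(k)}=Y$ lies in $\mathcal H_K$. If $\operatorname{rank}Q=1$, then $Y$ is a polynomial.*

*Proof.* See Appendix A.1.

## 4. State Reconstruction Without an Attack

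### 4.1 Solutions that are not holonomic

We use three classical facts.

- A holonomic germ continues analytically along every path that avoids a certain finite set.
- An entire holonomic function has finite order. This follows from Grönwall's inequality along rays.
- If all solutions of a monic homogeneous linear differential equation with entire coefficients have finite order, then the coefficients are polynomials. This is Wittich's theorem (Laine, 1993, Thm. 4.1).

**Lemma 4.** *For $m\ge1$, every nonzero holonomic solution of $w^{(m)}=w^2$ has the form $\kappa(t-t_0)^{-m}$.*

**Lemma 5.** *Let $\operatorname{Re}\lambda<0$ and*

$$
\phi(t)=\sum_{j\ge0}p_j(t)e^{(\rho+j\lambda)t}, \tag{4}
$$

*where the polynomials $p_j$ have bounded degree and coefficients growing at most geometrically in $j$. Suppose that infinitely many $p_j$ are nonzero. Let $L=\sum_\mu e^{\mu t}T_\mu\ne0$ be a finite sum, where the differential operators $T_\mu$ have polynomial coefficients and the $\mu$ are distinct modulo $\lambda\mathbb Z$. Then $L\phi$ is not an exponential polynomial. In particular, $\phi$ is not holonomic.*

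**Lemma 6.** *Let $m\ge2$, $0\le M<m$, $c_i=c_{M-i}$ and $c_0\ne0$. Then either the equation*

$$
w^{(m)}=\sum_{i=0}^Mc_iw^{(i)}w^{(M-i)} \tag{5}
$$

*or its linearization along some solution has a solution that is not holonomic.*

These lemmas are proved in Appendices A.2–A.4.

### 4.2 Recovering almost every state

We can now settle Objective 1.

**Theorem 7.** *Consider the single-sensor loop (1) under Assumption 1.*

1. *For every $z_0\in\mathbb R^n$ outside a proper algebraic subset, every real twin of $z_0$ is attack-equivalent to $z_0$.*
2. *If $Q_p$ is semidefinite, then for each fixed $x_c(0)$ the same conclusion holds for all $x_p(0)$ outside a proper algebraic subset of $\mathbb R^{n_p}$.*

Proper algebraic subsets are closed and have measure zero. Part 2 covers, for example, a controller that is always initialized at zero.

*Proof.* By Lemma 1, it suffices to show that $\mathcal Z\ne\mathbb C^n$ and, for part 2, that $\mathcal Z$ contains no slice $\mathbb C^{n_p}\times\{\bar x_c\}$. We may assume $Q\mathcal R\ne0$.

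Let $\nu\in\{1,\dots,k\}$ be the least index such that $g:=A^{\nu-1}B\notin\ker Q$. Set

$$
\beta=h(g),\qquad q(s,s')=b(s)^\top Qb(s').
$$

If $Q_p$ is semidefinite, then $\beta\ne0$. Case 1 will therefore prove part 2.

**Case 1: $\beta\ne0$.** Suppose that $\mathcal Z$ contains the slice through $\bar x_c$. Given $v=(v_p,v_c)\in\mathbb C^n$, take $z_\varepsilon=(\varepsilon^{-\nu}v_p,\bar x_c)$. Let $\mathcal I$ denote integration from zero. By variation of constants, $Y_\varepsilon(t)=\varepsilon^{2\nu}y_\varepsilon(\varepsilon t)$ satisfies

$$
Y_\varepsilon=h\Big(e^{\varepsilon At}\varepsilon^\nu z_\varepsilon+\sum_{j\ge\nu}\varepsilon^{j-\nu}A^{j-1}B\,\mathcal I^jY_\varepsilon\Big).
$$

The terms with $j<\nu$ are omitted because they lie in $\ker Q$. This identity determines the Taylor coefficients recursively as polynomials in $\varepsilon$. Since $h$ ignores the controller component, $Y_\varepsilon\to Y$, where

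$$
Y=\zeta^{(\nu)}=h(v+g\zeta),\qquad \zeta^{(j)}(0)=0\quad(j<\nu). \tag{6}
$$

Choose $v=g/\beta$. Then $w=1+\beta\zeta$ solves $w^{(\nu)}=w^2$, and it is holonomic by Lemma 3. If $\nu\ge2$, then $w(0)=1$ and $\dot w(0)=0$, contradicting Lemma 4.

If $\nu=1$, then $Y=\beta^{-1}(1-t)^{-2}$ is not a polynomial, so Lemma 3 gives $\operatorname{rank}Q\ge2$. Hence there is a complex $v$ with $g^\top Qv=0$ and $h(v)=1/\beta$. For this $v$, equation (6) gives $\zeta=\beta^{-1}\tan t$. Thus $Y$ has infinitely many poles and is not holonomic, contradicting Lemma 3.

**Case 2: $\beta=0$ and $q\not\equiv0$.** Suppose that $\mathcal Z=\mathbb C^n$. Let $J$ be the total degree of $q$, and let $\eta$ be any solution of

$$
\eta^{(k)}=\sum_{i+j=J}q_{ij}\eta^{(i)}\eta^{(j)}. \tag{7}
$$

Let $\eta_\varepsilon$ have the same initial data and solve

$$
\sum_jP_j\varepsilon^{k-j}\eta_\varepsilon^{(j)}=\sum_{i,j}q_{ij}\varepsilon^{J-i-j}\eta_\varepsilon^{(i)}\eta_\varepsilon^{(j)}.
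$$

Then $\eta_\varepsilon\to\eta$, and $\psi_\varepsilon(t)=\varepsilon^{J-k}\eta_\varepsilon(t/\varepsilon)$ solves $P(\partial)\psi=q[\psi,\psi]$. Hence $b(\partial)\psi_\varepsilon$ is an attack-free trajectory, and its output satisfies $\varepsilon^{2k-J}y_\varepsilon(\varepsilon t)\to\eta^{(k)}$. By Lemma 3, all solutions of (7) lie in the same set $\mathcal H_K$.

Differences of elements of $\mathcal H_K$ lie in $\mathcal H_{8K^3}$ (Appendix A.1). Every solution of a linearization of (7) is a limit of difference quotients of solutions, so it is also holonomic.

Let $l$ be the least index with $q_{l,J-l}\ne0$. By symmetry, $l\le J-l\le k-1$. Either $B=g$ or $QB=0$, so $q_{k-1,k-1}=h(B)=0$ and $l\le k-2$. The substitution $w=\eta^{(l)}$ turns (7) into (5), with

$$
m=k-l\ge2,\qquad M=J-2l<m,\qquad c_i=q_{l+i,\,J-l-i}.
$$

All solutions of (5) and of its linearizations arise as such $l$-th derivatives, so they are holonomic. This contradicts Lemma 6.

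**Case 3: $q\equiv0$.** Suppose again that $\mathcal Z=\mathbb C^n$. Since $Q\mathcal R\ne0$, the quotient $\mathbb C^n/\mathcal N$ is nonzero. Let $\lambda$ be an eigenvalue of $A$ on this quotient with smallest real part, and let $v$ represent an eigenvector. Then $L_v=e^{\lambda t}\ell(\partial)$ for a nonzero polynomial $\ell$ of degree less than $k$.

Because $q\equiv0$, each solution of

$$
P(\partial)\psi=L_v\psi+h(e^{At}v) \tag{8}
$$

gives an attack-free trajectory $z=e^{At}v+b(\partial)\psi$. Comparison with (3) shows that $L_d\psi-L_d\xi\in\mathcal E$ for all $d$. By Lemma 2, the family $(L_{d_i}\psi,e_j)$ is linearly dependent.

Fix a solution $\psi_0$ of (8), and let $\phi$ be any solution of

$$
P(\partial)\phi=e^{\lambda t}\ell(\partial)\phi. \tag{9}
$$

Taking $\psi=\psi_0+\phi/\varepsilon$ shows that $(L_{d_i}(\varepsilon\psi_0+\phi),e_j)$ is dependent. Letting $\varepsilon\to0$ gives $L_d\phi\in\mathcal E$ for some $d\notin\mathcal N$.

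In the variable $x=e^{\lambda t}$, equation (9) is regular singular at $x=0$. Frobenius' theorem gives a basis of solutions of the form (4). By Wittich's theorem, they are not all exponential polynomials. Choose one with infinitely many nonzero terms as $\phi$.

Finally, write $L_d=\sum_\mu e^{\mu t}T_\mu$, where $\mu$ ranges over the eigenvalues on the quotient. Assumption 1 gives $\operatorname{Re}\lambda\le\operatorname{Re}\mu<0$, so these eigenvalues are distinct modulo $\lambda\mathbb Z$. Thus $L_d\phi\in\mathcal E$ contradicts Lemma 5. ∎

Assumption 1 was used only in Case 3, which cannot occur for a minimal loop.

**Corollary 8.** *Let the loop (1) be minimal, and let $a=0$.*

1. *There is a real rational map $R$ such that*
$$
z(t)=R\big(y(t),\dot y(t),\dots,y^{(n)}(t)\big)
$$
*for almost every initial state, at all but isolated times.*
2. *Let $T>0$, and let $\mathcal K\subset\mathbb R^n$ be a compact set of states whose solutions exist on $[0,T]$. For almost every $z_0\in\mathcal K$ there is $C>0$ such that*
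$$
\|z_0'-z_0\|\le C\,\|y_{z_0'}-y_{z_0}\|_{L^2(0,T)}\qquad\text{for all }z_0'\in\mathcal K.
$$

*Proof.* See Appendix A.5.

**Remark.** If the eavesdropper's record has an error of $L^2$ norm $\delta$, part 2 bounds the error of a least-squares fit over $\mathcal K$ by $2C\delta$. The constant cannot be uniform near the origin, since the outputs from $\pm\varepsilon v$ differ by $O(\varepsilon^3)$. An attack may therefore still improve the conditioning of the estimation problem.

### 4.3 Recovering every state

We turn to Objective 2. Consider a polynomial factorization

$$
q(s,s')=N(s)N(s')\,\tilde q(s,s'), \tag{10}
$$

and let $r$ be the degree of $\tilde q$ in each variable. For a minimal loop with scalar $u$, one such factorization is

$$
N(s)=C_c\operatorname{adj}(sI-A_c)B_c+D_c\det(sI-A_c),\qquad \tilde q(s,s')=b_p(s)^\top Q_pb_p(s'),
$$

where $b_p(s)=\operatorname{adj}(sI-A_p)B_p$.

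**Theorem 9.** *Let the loop (1) be minimal, and let $A$ have distinct eigenvalues. Suppose that, for each eigenvalue $\lambda$,*

- *$N(2\lambda)\ne0$, and*
- *$\tilde q(\lambda,s)$ has degree $r$ and simple roots, none of which is a root of*
$$
s\,(s-2\lambda)\,P(s)\,N(2s)\,\tilde q(s,s). \tag{11}
$$

*Then no two distinct states are twins. For scalar $u$ and any fixed $n_p\ge1$ and $n_c\ge0$, all these hypotheses hold outside a proper algebraic set of plant and controller matrices.*

*Proof.* See Appendix A.6.

## 5. Illustrative Examples

### 5.1 A loop that needs no attack

The example of Manaa et al. (2026) has

$$
A_p=\begin{bmatrix}-6&2\\-5&-1\end{bmatrix},\quad
A_c=\begin{bmatrix}-7&4\\-8&-7\end{bmatrix},\quad
B_p=B_c=\begin{bmatrix}1\\1\end{bmatrix},
$$

with $Q_p=\tfrac12I_2$, $C_c=[1\ \ 0]$ and $D_c=1$. We obtain $b_p(s)=(s+3,\ s+1)^\top$ and

$$
P=(s^2+7s+16)(s^2+14s+81),\quad N=s^2+15s+92,\quad \tilde q=1+(s+2)(s'+2).
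$$

The transfer function $Nb_p/P$ has no cancellation and $Q_p$ is invertible, so the loop is minimal. Its eigenvalues are distinct. The numbers $2\lambda$ have real part $-7$ or $-14$, while the roots of $N$ have real part $-7.5$. Hence $N(2\lambda)\ne0$.

The only root of $\tilde q(\lambda,\cdot)$ is $\rho=-2-1/(\lambda+2)$. Since $|\lambda+2|^2\in\{6,57\}$, we have $|\rho+2|<1$. Every root of (11) satisfies $|s+2|\ge1$.

Theorem 9 therefore applies. **Every initial state of this loop is determined by its attack-free output on an arbitrarily short interval.**

### 5.2 Exceptional states can occur

Consider the stable minimal loop

$$
\dot x_p=-x_p-x_c+\tilde y,\qquad \dot x_c=-3x_c+\tilde y,\qquad y=x_p^2.
$$

For every $\theta$, the curves $(\pm\theta e^{-t},\theta^2e^{-2t})$ are attack-free trajectories with the same output. Thus the exceptional set in Theorem 7 cannot be dropped. Here $N(s)=s+2$ vanishes at twice the plant pole.

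### 5.3 Two sensors can hide every state

Consider the following stable seventh-order loop, with $\tilde y_i=y_i+a_i$:

$$
\begin{aligned}
\dot x_1&=-x_1+\tilde y_1,\\
\dot x_j&=-jx_j+2x_1 &&(j=2,3),\\
\dot x_j&=-jx_j+\tilde y_2 &&(j=4,\dots,7),\\
y_1&=x_1^2,\\
y_2&=x_4(x_3-x_1)+x_5(x_2-x_1)-(x_6+x_7)x_1.
\end{aligned}
$$

*Any two distinct states are separated by some attack.* The modal coordinates $x_1,\ x_2-2x_1,\ x_3-x_1,\ x_4,\dots,x_7$ have distinct eigenvalues, and each is driven by an input. The loop is therefore controllable. The kernel of the form $y_2$ is spanned by $(0,0,0,0,0,1,-1)$, which is not an eigenvector of $A$. Hence $\mathcal N=\{0\}$ for this form, and the last paragraph of the proof of Lemma 1 applies.

*Every state has a line of twins.* Let $a=0$ and $x_1(0)\ne0$. Solving the first equation gives $(1+ce^t)x_1=1$ for a constant $c$. The next two equations then give

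$$
e^{2t}x_2+ce^{3t}x_3=e^{2t}+\kappa
$$

for a constant $\kappa$. Add the free response $\theta(ce^{-4t},e^{-5t},\kappa ce^{-6t},\kappa e^{-7t})$ to $(x_4,\dots,x_7)$. This leaves $y_1$ unchanged and changes $y_2$ by

$$
\theta e^{-7t}\big[e^{2t}x_2+ce^{3t}x_3-(e^{2t}+\kappa)(1+ce^t)x_1\big]=0.
$$

We thus obtain a twin for each $\theta\in\mathbb R$. If $x_1(0)=0$, then $x_1\equiv0$, and adding $\theta e^{-7t}$ to $x_7$ has the same effect.

## 6. Conclusion

In a stable linear loop with one quadratic sensor and noise-free measurements, no choice of controller hides a positive-measure set of states from an eavesdropper better than from an attacker. Preventing write access therefore does not, by itself, improve exact confidentiality at a typical state. With two sensors it can do so at every state. We have not determined which loops with several sensors behave in this way, or whether Theorem 7 extends to sensors of higher degree.

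## Appendix A

### A.1 Proof of Lemma 3 and a bound for differences

Choose a basis $e_i=t^{n_i}+O(t^{n_i+1})$ of $\mathcal E$ with distinct $n_i$, and let $\bar n=\max n_i$. Then $\varepsilon^{-n_i}e_i(\varepsilon t)\to t^{n_i}$.

The series $X_\varepsilon=c_\varepsilon\varepsilon^{-k}\xi_\varepsilon(\varepsilon t)$ has zero initial data and solves

$$
\sum_jP_j\varepsilon^{k-j}X_\varepsilon^{(j)}=c_\varepsilon y_\varepsilon(\varepsilon t).
$$

It therefore converges to a series $X$ with $X^{(k)}=Y$.

By Lemma 2, the family $(e_i\xi_\varepsilon^{(j)},e_i)$, with $j<k$, is linearly dependent. Substitute $\varepsilon t$ for $t$, multiply each member by the appropriate nonzero constant, and pass to the limit. The family $(t^{n_i}X^{(j)},t^{n_i})$ is then dependent. Thus

$$
\sum_{j<k}p_jX^{(j)}=p
$$

for polynomials of degree at most $\bar n$. The $p_j$ are not all zero, because the $n_i$ are distinct.

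If $\eta^{(k)}=Y$, then $\eta-X$ is a polynomial of degree less than $k$. Hence the nonzero operator $\partial^{\bar n+k}\circ\sum_jp_j\partial^j$ annihilates $\eta$, and we may take $K=\bar n+2k$. If $\operatorname{rank}Q=1$, the same limit applied to $(y_\varepsilon,e_i)$ shows that $Y$ is a polynomial. ∎

We also need the following quantitative form of a standard closure property: *if $X_1,X_2\in\mathcal H_K$ and $K\ge1$, then $X_1-X_2\in\mathcal H_{8K^3}$.*

Let $f_1,f_2$ be the leading coefficients of the equations for $X_1,X_2$. By induction, $f_1^jX_1^{(j)}$ is a combination of $X_1,\dots,X_1^{(K-1)}$ with polynomial coefficients of degree at most $jK$. The same holds for $X_2$. Hence the $(2K+1)(S+1)$ series

$$
t^i(f_1f_2)^{2K}(X_1-X_2)^{(j)},\qquad 0\le i\le S,\quad 0\le j\le2K,
$$

lie in a space of dimension at most $2K(S+1+4K^2)$. They are dependent when $S=8K^3$. ∎

### A.2 Proof of Lemma 4

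We use differential Galois theory (van der Put and Singer, 2003, Ch. 1). Its use for nonlinear relations between holonomic functions follows Singer (1986).

Let $G$ be the Galois group over $\mathbb C(t)$ of a linear equation satisfied by $w$. It is a linear algebraic group that acts algebraically on the solution space and preserves differential identities over $\mathbb C(t)$. Elements fixed by its identity component $G^0$ are algebraic over $\mathbb C(t)$.

The group $G^0$ is generated by algebraic subgroups isomorphic to $(\mathbb C,+)$ or $\mathbb C^*$. The orbit of $w$ under such a subgroup is a finite sum $\sum_js^jw_j$, where $s$ is the group parameter. Therefore

$$
\sum_js^jw_j^{(m)}=\Big(\sum_js^jw_j\Big)^2.
$$

If the largest index $j$ with $w_j\ne0$ were positive, the coefficient of $s^{2j}$ would give $w_j^2=0$. Similarly, the smallest index cannot be negative. Thus $G^0$ fixes $w$, and $w$ is algebraic.

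Let $\kappa t^\alpha$ be the leading term of a Puiseux expansion of $w$ at infinity. The equation gives $2\alpha\le\alpha-m$, so $\alpha<0$. The leading term then survives differentiation, and we obtain

$$
\alpha=-m,\qquad \kappa=(-1)^m\prod_{j=m}^{2m-1}j.
$$

Choose $t_0$ so that the solution $w_*=\kappa(t-t_0)^{-m}$ has the same coefficient of $t^{-m-1}$ as $w$. If $v=w-w_*$ is nonzero, its leading exponent is $-m-\rho$ with $\rho>0$ and $\rho\ne1$. The equation $v^{(m)}=(w+w_*)v$ gives

$$
\prod_{j=m}^{2m-1}(j+\rho)=2\prod_{j=m}^{2m-1}j.
$$

The left side is strictly increasing for $\rho>0$, and equality holds at $\rho=1$. This contradiction shows that $w=w_*$. ∎

### A.3 Proof of Lemma 5

For large real $t$, termwise differentiation gives

$$
L\phi=\sum_{\mu,j}\tilde p_{\mu j}(t)e^{(\mu+\rho+j\lambda)t}.
$$

The exponents are distinct, and only finitely many lie in any right half-plane. Such a series can vanish only if every term vanishes. Otherwise, the nonzero terms whose exponents have the largest real part $c$ would form an exponential polynomial that is $o(e^{ct})$, which is impossible.

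If $L\phi$ is an exponential polynomial, we subtract it from the series and conclude that $\tilde p_{\mu j}=0$ for all large $j$. Each $T_\mu$ then annihilates infinitely many independent functions $p_je^{(\rho+j\lambda)t}$. Hence every $T_\mu$ is zero, a contradiction. ∎

### A.4 Proof of Lemma 6

If $M=0$, apply Lemma 4 to $c_0w$, with initial data $c_0w(0)=1$ and $\dot w(0)=0$.

Let $M\ge1$. We seek a solution

$$
w=\frac{(-1)^{m-M}}{2c_0}+\sum_{j\ge1}F_je^{-jt},\qquad F_1=1.
$$

Equation (5) is equivalent to

$$
(-1)^{m-M}(j^m-j^M)F_j=\sum_{l=1}^{j-1}\sum_{i=0}^Mc_i\,l^i(j-l)^{M-i}F_lF_{j-l}.
$$

This holds for $j=1$ and determines $F_j$ for $j\ge2$. Since $j^m-j^M\ge j^M$ for $j\ge2$, we have

$$
|F_j|\le C\sum_{l=1}^{j-1}|F_l||F_{j-l}|,\qquad C=\sum_i|c_i|.
$$

Comparison with the Catalan recursion gives $|F_j|\le(4C)^{j-1}$, so the series converges for large $t$.

If infinitely many $F_j$ are nonzero, Lemma 5 shows that $w$ is not holonomic. Since (5) is autonomous, a time shift gives such a solution at $t=0$.

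Otherwise, $w$ is entire and is not a polynomial. The linearization along $w$ is

$$
v^{(m)}=2\sum_{i=0}^Mc_iw^{(i)}v^{(M-i)}.
$$

Its coefficients are entire, and the coefficient $2c_0w$ is not a polynomial. By Wittich's theorem, it has an entire solution of infinite order, which is not holonomic. ∎

### A.5 Proof of Corollary 8

Let $h_j(z_0)=y^{(j)}(0)$, which is a polynomial in $z_0$. By the Hilbert basis theorem, finitely many of the equalities $h_j(z)=h_j(z')$ imply all of them. Since $\mathcal N=\{0\}$ and $\mathcal Z\ne\mathbb C^n$, some finite tuple $(h_0,\dots,h_S)$ is injective on a nonempty Zariski open set. In characteristic zero, such a map is birational onto its image. Hence the $h_j$ generate the field $\mathbb C(z)$.

Let $j\le n$ be the first index for which $h_j$ is algebraic over $\mathbb C(h_0,\dots,h_{j-1})$. Differentiating its minimal polynomial along the flow shows that $h_{j+1}\in\mathbb C(h_0,\dots,h_j)$. This field is therefore closed under differentiation along the flow, and it equals $\mathbb C(z)$.

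Each coordinate thus satisfies $z_iF_i(h_0,\dots,h_n)=G_i(h_0,\dots,h_n)$ for polynomials $F_i,G_i$ with $F_i(h_0,\dots,h_n)\not\equiv0$. Taking real or imaginary parts makes these polynomials real. If the denominators are nonzero at $z_0$, their zeros along the trajectory are isolated. This proves part 1.

For part 2, take $z_0\notin\mathcal Z$ at which the denominators are nonzero. If the bound fails, there are $z_i\in\mathcal K\setminus\{z_0\}$ with

$$
\frac{\|y_{z_i}-y_{z_0}\|_{L^2}}{\|z_i-z_0\|}\to0.
$$

Every limit point of $(z_i)$ is a twin of $z_0$, so $z_i\to z_0$. Along a subsequence, $(z_i-z_0)/\|z_i-z_0\|$ converges to a unit vector $v$. The derivative of the output in the direction $v$ vanishes on $[0,T]$, so $\nabla h_j(z_0)^\top v=0$ for all $j$. Differentiating $z=R(h_0,\dots,h_n)$ at $z_0$ gives $v=0$, a contradiction. ∎

### A.6 Proof of Theorem 9

For each eigenvalue $\lambda$, the vector $b(\lambda)$ is an eigenvector of $A$. If $N(\lambda)=0$, then (10) and controllability give $Qb(\lambda)=0$, contradicting observability. Hence $N(\lambda)\ne0$. Also $\tilde q(\lambda,\lambda)\ne0$, because $P$ is a factor of (11).

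Suppose that there are distinct twins. Write their trajectories as $b(\partial)\psi_\pm$ with $P(\partial)\psi_\pm=y$, and set $N(\partial)\psi_\pm=\gamma\pm\delta$. Then $\delta\ne0$, $P(\partial)\delta=0$ and $y=\tilde q[\gamma\pm\delta,\gamma\pm\delta]$. It follows that

$$
\tilde q[\delta,\gamma]=0,\qquad P(\partial)\gamma=N(\partial)\big(\tilde q[\gamma,\gamma]+\tilde q[\delta,\delta]\big). \tag{12}
$$

Consider the finite set consisting of zero, the eigenvalues $\lambda$, the roots of the polynomials $\tilde q(\lambda,\cdot)$, and twice these numbers. Choose $\omega\in\mathbb C$ so that $s\mapsto\operatorname{Re}(\omega s)$ is injective on this set. Along the ray $t=\omega\tau$, $\tau\to+\infty$, one mode of $\delta$ dominates:

$$
\delta^{(j)}=(c\lambda^j+o(1))e^{\lambda t},\qquad c\ne0,
$$

with exponentially small errors. Consequently,

$$
N(\partial)\tilde q[\delta,\delta]=\big(c^2N(2\lambda)\tilde q(\lambda,\lambda)+o(1)\big)e^{2\lambda t}.
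$$

This is nonzero, so $\gamma\ne0$. If $r=0$, the first equation in (12) is already a contradiction.

Let $r\ge1$. The first equation in (12) is linear in $\gamma$. After division by $ce^{\lambda t}$, its coefficients converge exponentially along the ray to those of $\tilde q(\lambda,\partial)$, whose leading coefficient is nonzero. We may therefore continue $\gamma$ analytically to the tail of the ray, avoiding the isolated zeros of the leading coefficient. Both identities in (12) persist.

We use Levinson's theorem (Coddington and Levinson, 1955, Ch. 3, Thm. 8.1) in the following form. If a constant matrix has eigenpairs $(\rho_i,v_i)$ with distinct real parts $\operatorname{Re}\rho_i$, then every integrable perturbation of the corresponding linear system has a basis of solutions $(v_i+o(1))e^{\rho_i\tau}$. Applied to the companion system in $\tau$, it gives

$$
\gamma^{(j)}=(c'\rho^j+o(1))e^{\rho t},\qquad c'\ne0,\qquad \tilde q(\lambda,\rho)=0,
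$$

for $j<r$. Differentiating the linear equation extends this to every $j$.

The three terms of the second equation in (12) now have exponents $\rho$, $2\rho$ and $2\lambda$. Their leading coefficients are

$$
c'P(\rho),\qquad c'^2N(2\rho)\tilde q(\rho,\rho),\qquad c^2N(2\lambda)\tilde q(\lambda,\lambda),
$$

all of which are nonzero by hypothesis. The exponents are distinct because $\rho\notin\{0,\lambda,2\lambda\}$. One term therefore dominates the other two along the ray, a contradiction.

It remains to prove genericity. Each hypothesis is the nonvanishing of a polynomial in the matrix entries, obtained from minors, discriminants and products of resultants over the eigenvalues. One example for each $(n_p,n_c)$ therefore suffices.

Take the plant in controllable canonical form, and choose $Q_p$ so that

$$
\tilde q=1+(s+2)^r(s'+2)^r,\qquad r=n_p-1.
$$

Choose distinct plant and controller poles in $(-5,-4)$, and a minimal controller with $n_c$ zeros in $(-7,-6)$. There is no cancellation, so the loop is controllable. It is observable because $q(\lambda,\lambda)\ne0$ at every eigenvalue. Moreover, $N(2\lambda)\ne0$. The $r$ roots of $\tilde q(\lambda,\cdot)$ are simple and satisfy $|s+2|<1$, while all roots of (11) satisfy $|s+2|\ge1$. ∎
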